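\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\Cau}{\mathrm{Cauchy}(0,1)}

\begin{document}

\title{Ratios and Cauchy Distribution beyond Rotational Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convex combination $Z=\sum_j w_jX_j/Y_j$ is standard Cauchy when $X$ and $Y$ are independent copies of a centered Gaussian vector. Pillai extended this theorem of Pillai and Meng to a large family of rotation invariant densities. We study what happens when the invariance is broken. To an arbitrary rotation invariant pair we add independent Gaussian vectors with nonsingular covariances $\Gamma$ and $\Sigma$ having the same diagonal, so that every ratio remains standard Cauchy. We prove an exact formula for the characteristic function of $Z$, in which the departure from the Cauchy law is of second order in $\Gamma-\Sigma$. For any one choice of positive weights, $Z$ is Cauchy if and only if $\Gamma=\Sigma$. For independent Gaussian vectors, and for many non-Gaussian pairs, the Cauchy law is the equality case of the sharp inequality $\E e^{itZ}\ge e^{-|t|}$. In the Gaussian case we also obtain a tail bound and dimension-free upper and lower bounds on the distance to the Cauchy law. Finally, we identify all centered Gaussian laws for which $Z$ is standard Cauchy for every choice of weights.
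\end{abstract}
\maketitle

\section{Introduction}
Let $m\ge2$, let $X,Y$ be random vectors in $\R^m$, and let $w$ satisfy
\begin{equation}\label{eq:w}
\sum_{j=1}^m w_j=1,\qquad w_j>0,\quad j=1,\dots,m.
\end{equation}
We are interested in the law of
\[
Z=\sum_{j=1}^m w_jZ_j,\qquad Z_j=\frac{X_j}{Y_j}.
\]
For independent $X,Y\sim\Nor(0,\Sigma)$, Pillai and Meng \cite{PM16} proved that $Z\sim\Cau$. This settled a conjecture of Drton and Xiao \cite{DX16} on Wald tests of singular hypotheses. Pillai \cite[Theorem 3.1]{Pil16} reached the same conclusion whenever the density of $(X,Y)$ is a product of functions of quadratic forms with matrices
\begin{equation}\label{eq:F}
\begin{pmatrix}A&B\\-B&A\end{pmatrix},\qquad A^\top=A,\quad B^\top=-B.
\end{equation}
Such a pair is \emph{rotation invariant}: the complex vector $W=Y+iX$ has the same law as $e^{i\alpha}W$ for every real $\alpha$.

Liu and Wang \cite{LW26} have since treated all rotation invariant laws, with weights that may depend on the invariants of $W$. Liu \cite{Liu26} gave a spherical form of the identity, with infinite sums and with converse results on the signs of the weights. These extensions also rest on rotational invariance. On the negative side, Xu, Cohen, Davis and Samorodnitsky \cite{XCDS22} showed that two variants of $Z$ fail to be Cauchy for $m=2$ and certain small correlations.

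Both \cite{Pil16} and \cite{XCDS22} ask how far the phenomenon extends. The most basic case not covered above is that of independent $X\sim\Nor(0,\Gamma)$ and $Y\sim\Nor(0,\Sigma)$ with two \emph{different} nonsingular correlation matrices. Each $Z_j$ is still standard Cauchy. We show that
\begin{equation}\label{eq:intro}
\E e^{itZ}>e^{-|t|}\qquad\text{for all }t\ne0,
\end{equation}
whatever the signs of the entries of $\Gamma-\Sigma$. The Pillai--Meng identity is therefore the equality case of an inequality.

Our main result, Theorem \ref{thm:main}, allows such a mismatch to be added to any rotation invariant pair. It replaces Pillai's identity by a formula with an explicit remainder, and shows that the remainder vanishes identically only when there is no mismatch. Section \ref{sec:gauss} estimates the remainder for Gaussian vectors. Section \ref{sec:conv} shows that the block form \eqref{eq:F} is necessary as well as sufficient for a centered Gaussian law to give $Z\sim\Cau$ for all $w$.

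\section{Rotational Invariance and Orthogonality}
The proofs in \cite{PM16,Pil16} reduce to the first assertion of the next lemma, which is due to Pitman and Williams \cite{PW67}. We need more from the same residue calculation. The second moment identities below are a finite-dimensional form of the orthogonality found by Clark \cite{Cla72}. For a vector $v$ and $S\subseteq\{1,\dots,m\}$, write $v^S=\prod_{j\in S}v_j$.

\begin{lemma}\label{lem:circle}
Let $\Theta\sim\mathrm{Unif}(-\pi,\pi]$ and let $u_1,\dots,u_m$ be distinct modulo $\pi$. Put $T=\sum_jw_j\tan(\Theta+u_j)$ and $s_j=\sec(\Theta+u_j)$. Then $T\sim\Cau$, and
\[
\E[s^S\mid T]=0\quad(S\ne\emptyset),\qquad \E[s_j^2\mid T]=\frac{1+T^2}{w_j}.
\]
The expectations refer to the conditional law of $\Theta$ given $T$, which has finite support.
\end{lemma}

\begin{proof}
Let $\tau(\theta)=\sum_jw_j\tan(\theta+u_j)$ on the cylinder $\mathbb C/\pi\mathbb Z$. The imaginary parts of $\tau(\theta)$ and $\theta$ have the same sign, and $\tau'>0$ between the real poles. Hence for $z\in\R$ all solutions of $\tau(\theta)=z$ are real and simple. For $\pi$-periodic $f$ set
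\[
Lf(z)=\sum_{\tau(\theta)=z}\frac{f(\theta)}{\tau'(\theta)}.
\]
By a change of variables, $T$ has density $L1/\pi$ and $\E[f(\Theta)\mid T=z]=Lf(z)/L1(z)$.

We apply the residue theorem to $F=f/(\tau-z)$ for three choices of $f$. In each case the residues add up to $(F(-i\infty)-F(i\infty))/(2i)$, and $\tau(\pm i\infty)=\pm i$. For $f=1$ this gives $L1(z)=1/(1+z^2)$. For $f=s^S$ with $|S|$ even and positive, $F$ vanishes at both ends, and the simple poles of $f$ are cancelled by those of $\tau$. Thus $Lf=0$. For $f=s_j^2$, again $F$ vanishes at both ends, but it has one further pole, at $\pi/2-u_j$, with residue $-1/w_j$. Thus $Lf=1/w_j$.

If $|S|$ is odd, the shift $\Theta\mapsto\Theta+\pi$ fixes $T$ and changes the sign of $s^S$.
\end{proof}

Suppose that $(X,Y)$ is rotation invariant and has a density. Multiplying $W$ by an independent uniform phase, we may assume that
\begin{equation}\label{eq:polar}
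X_j=R_j\sin(\Theta+u_j),\qquad Y_j=R_j\cos(\Theta+u_j),
\end{equation}
where $\Theta$ is uniform and independent of $(R,u)$, and the $u_j$ are almost surely distinct modulo $\pi$. This already strengthens the conclusion of Pillai's theorem: given $Z$, the first two moments of the ratios are those of independent Cauchy variables.

\begin{corollary}\label{cor:cond}
If $(X,Y)$ is rotation invariant and has a density, then $Z\sim\Cau$ and
\[
\E[Z_j\mid Z]=Z,\qquad \mathrm{Cov}(Z_j,Z_k\mid Z)=(1+Z^2)\Big(\frac{\delta_{jk}}{w_j}-1\Big).
\]
\end{corollary}

\begin{proof}
We have $Z_j-Z_k=s_js_k\sin(u_j-u_k)$ and $1+Z_jZ_k=s_js_k\cos(u_j-u_k)$. Lemma \ref{lem:circle} gives the claims conditionally on $(R,u)$, and the answers do not depend on $(R,u)$.
\end{proof}

Below, $c_1,c_2$ denote positive constants that may change from line to line. The density $p$ of a nonsingular centered Gaussian vector satisfies
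\begin{equation}\label{eq:dom}
p(y)\le c_1\prod_{j=1}^m e^{-c_2y_j^2}.
\end{equation}

\begin{lemma}\label{lem:orth}
Let $(X^0,Y^0)$ be rotation invariant, let $H\sim\Nor(0,\Sigma)$ be independent of it with $\Sigma$ positive definite, and put $Y=Y^0+H$. For $a\in(0,\infty)^m$ let $\gamma=(a_1/Y_1,\dots,a_m/Y_m)$. Then
\[
M_S(a):=\E\Big[\gamma^S\exp\big(i\gamma^\top X^0-\tfrac12\gamma^\top\Sigma\gamma\big)\Big]
=\begin{cases}e^{-(a_1+\dots+a_m)},&S=\emptyset,\\0,&S\ne\emptyset.\end{cases}
\]
\end{lemma}

\begin{proof}
The integrand is bounded, so $M_S$ is continuous. Write $a=tw$ with $t>0$ and $w$ as in \eqref{eq:w}, and put $g=(w_j/Y_j)_j$. Let $G^0\sim\Nor(0,\Sigma)$ be independent of everything else. The pair $(X^0+G^0,Y)$ is rotation invariant and has a density, so $T=g^\top(X^0+G^0)$ is standard Cauchy. Given $(X^0,Y)$, the variable $T$ is normal with mean $g^\top X^0$ and variance $g^\top\Sigma g$. Hence $M_\emptyset(tw)=\E e^{itT}=e^{-t}$.

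Now let $S\neq\emptyset$. Take $\eta\in C_c^\infty(0,\infty)$ and let $\chi(z)=\int\eta(t)e^{itz}\,dt$, a Schwartz function. Since $g^\top\Sigma g\ge c_2\max_jY_j^{-2}$,
\[
\E\big[|\chi(T)|\bigm|X^0,Y\big]\le\frac{\|\chi\|_1}{\sqrt{2\pi g^\top\Sigma g}}\le c_1\prod_{j\in S}|Y_j|^{1/|S|}.
\]
Therefore $\E|g^S\chi(T)|\le c_1\E\prod_{j\in S}|Y_j|^{-1+1/|S|}$. This is finite by \eqref{eq:dom}, because $\int|y|^{-\beta}e^{-c_2(y-b)^2}dy$ is bounded in $b$ when $0\le\beta<1$.

Apply \eqref{eq:polar} to $(X^0+G^0,Y)$, so that $g_j=w_js_j/R_j$. Conditioning on $(R,u,T)$ and using Lemma \ref{lem:circle}, we find $\E[g^S\chi(T)]=0$. Conditioning instead on $(X^0,Y)$ and using Fubini's theorem, we obtain
\[
0=\E[g^S\chi(T)]=\int\eta(t)\,t^{-|S|}M_S(tw)\,dt.
\]
As $\eta$ is arbitrary, $M_S(tw)=0$ for every $t>0$.
\end{proof}

When $X^0=Y^0=0$, Lemma \ref{lem:orth} is an integrated relative of the Euler--Jacobi identities for reciprocals of linear forms, and we claim no novelty for that case. Combined with convexity arguments, those identities led to the solutions of the polarization problem by Mart\'inez and Ortega-Moreno \cite{MO26a,MO26b} and of the Gaussian product conjecture by Ouimet and Greaves \cite{OG26}.

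\section{Cauchy as the Equality Case for Dependent Ratios}
Let $\Gamma$ and $\Sigma$ be positive definite $m\times m$ matrices with the same diagonal. Put $D=\Gamma-\Sigma$ and $\Gamma_s=\Sigma+sD$. For $\gamma\in\R^m$ define
\[
q(\gamma)=\sum_{j<k}D_{jk}\gamma_j\gamma_k,\qquad
J(\gamma)=q(\gamma)^2\int_0^1(1-s)\,e^{-\gamma^\top\Gamma_s\gamma/2}\,ds\ \ge0.
\]
In the next theorem, $(X^0,Y^0)$ need not have a density or any moments, and it may be zero.

\begin{theorem}\label{thm:main}
Let $(X^0,Y^0)$ be rotation invariant. Let $G\sim\Nor(0,\Gamma)$ and $H\sim\Nor(0,\Sigma)$ be independent of it and of each other, and set
\[
X=X^0+G,\qquad Y=Y^0+H.
\]
Then every $Z_j$ is standard Cauchy, and the following hold for each $w$ satisfying \eqref{eq:w}.
\begin{enumerate}
\item[(a)] For $t>0$ and $\gamma=(tw_1/Y_1,\dots,tw_m/Y_m)$,
\begin{equation}\label{eq:exact}
\E e^{itZ}=e^{-t}+\E\big[e^{i\gamma^\top X^0}J(\gamma)\big].
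\end{equation}
\item[(b)] There are numbers $\kappa_{jk}>0$, not depending on $w$, such that as $t\downarrow0$,
\begin{equation}\label{eq:small}
\E e^{itZ}=e^{-t}+t^2\sum_{j<k}\kappa_{jk}w_jw_kD_{jk}^2+o(t^2).
\end{equation}
The variable $Z$ has a Cauchy distribution, of any location and scale, if and only if $\Gamma=\Sigma$. In that case $Z\sim\Cau$.
\item[(c)] Suppose that the conditional law of $X^0$ given $Y^0$ almost surely has a nonnegative characteristic function. If $\Gamma\ne\Sigma$, then $\E e^{itZ}>e^{-|t|}$ for every $t\ne0$, and
\[
\E|Z|^\beta<\sec\frac{\pi\beta}2\quad(0<\beta<1),\qquad
\E|Z|^\beta>\sec\frac{\pi\beta}2\quad(-1<\beta<0).
\]
If $\Gamma=\Sigma$, all of these become equalities.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Gamma_{jj}=\Sigma_{jj}$, the planar vector $(X_j,Y_j)$ has a rotation invariant density. Its angle is uniform, so $Z_j\sim\Cau$.

(a) Integrating out $G$ gives
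\[
\E e^{itZ}=\E\exp\big(i\gamma^\top X^0-\tfrac12\gamma^\top\Gamma\gamma\big).
\]
As $D$ has zero diagonal, $\frac12\gamma^\top\Gamma_s\gamma=\frac12\gamma^\top\Sigma\gamma+sq(\gamma)$. Taylor's formula in $s$ yields
\[
e^{-\gamma^\top\Gamma\gamma/2}=e^{-\gamma^\top\Sigma\gamma/2}-q(\gamma)e^{-\gamma^\top\Sigma\gamma/2}+J(\gamma).
\]
Multiply by $e^{i\gamma^\top X^0}$ and take expectations. By Lemma \ref{lem:orth}, the first term on the right contributes $e^{-t}$ and the second contributes zero.

(b) Expand $q(\gamma)^2$ in \eqref{eq:exact} and condition on $(X^0,Y^0)=(x,y)$. Then $Y$ has density $p(\cdot-y)$, where $p$ satisfies \eqref{eq:dom}. Also $e^{-\gamma^\top\Gamma_s\gamma/2}\le\prod_le^{-c_2\gamma_l^2}$ uniformly in $s\in[0,1]$.

A cross term of $q^2$ involves at least three distinct coordinates $\gamma_l$, each with exponent $n\in\{1,2\}$. We have $|\gamma_l|^ne^{-c_2\gamma_l^2}\le c_1\min(1,t/|Y_l|)$ and
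\[
\sup_b\int\min(1,t/|v|)\,e^{-c_2(v-b)^2}dv=O(t\log(1/t)).
\]
So the cross terms contribute $O(t^3\log^3(1/t))$, uniformly in $x,y,s$.

In the term $\gamma_j^2\gamma_k^2$, use $\gamma_j,\gamma_k$ as variables of integration in place of $Y_j,Y_k$. Since $\gamma_j^2\,|dY_j|=tw_j\,|d\gamma_j|$, the conditional expectation of $\gamma_j^2\gamma_k^2e^{i\gamma^\top x-\gamma^\top\Gamma_s\gamma/2}$ equals
\[
t^2w_jw_k\int e^{i\gamma^\top x-\gamma^\top\Gamma_s\gamma/2}\,p(Y-y)\,d\gamma_j\,d\gamma_k\prod_{l\ne j,k}dY_l.
\]
With the variables of integration held fixed, $Y_j$, $Y_k$ and the $\gamma_l$ for $l\ne j,k$ tend to zero with $t$. The integrand is dominated by $c_1e^{-c_2(\gamma_j^2+\gamma_k^2)}\prod_{l\ne j,k}e^{-c_2(Y_l-y_l)^2}$, whose integral does not depend on $x,y,s$. Let $n^{jk}_M$ be the centered bivariate normal density whose covariance is the $\{j,k\}$ block of $M$. By Fourier inversion, the integral converges boundedly to $4\pi^2n^{jk}_{\Gamma_s}(x_j,x_k)\,n^{jk}_\Sigma(y_j,y_k)$. This proves \eqref{eq:small} with
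\[
\kappa_{jk}=4\pi^2\int_0^1(1-s)\,\E\big[n^{jk}_{\Gamma_s}(X^0_j,X^0_k)\,n^{jk}_\Sigma(Y^0_j,Y^0_k)\big]\,ds>0.
\]

If $Z$ is Cauchy with location $\mu$ and scale $\sigma$, the left side of \eqref{eq:small} is $e^{i\mu t-\sigma t}$. The terms of order $t$ force $\mu=0$ and $\sigma=1$. The terms of order $t^2$ then force $D=0$. Conversely, if $D=0$ then $J=0$.

(c) Let $\psi(\cdot\mid Y^0)$ be the conditional characteristic function. The remainder in \eqref{eq:exact} is $\E[\psi(\gamma\mid Y^0)J(\gamma)]\ge0$. Given $Y^0$, the vector $\gamma$ has an almost everywhere positive density, and $\psi$ is positive near the origin. If $D\ne0$, then $J>0$ almost everywhere, so the remainder is strictly positive. Negative $t$ follows by conjugation.

For $0<\beta<1$, the function $|z|^\beta$ is a positive multiple of $\int_0^\infty(1-\cos tz)t^{-1-\beta}dt$. For $-1<\beta<0$, it is a positive mixture of the functions $e^{-vz^2}$, $v>0$, which have positive Fourier transforms. The moment inequalities follow, since $\sec(\pi\beta/2)$ is the absolute moment of order $\beta$ of $\Cau$.
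\end{proof}

\begin{remark}\label{rem:recover}
Take $\Gamma=\Sigma=\varepsilon I$ and let $\varepsilon\downarrow0$. We recover the Cauchy law for every rotation invariant pair whose denominators are almost surely nonzero. In particular, we recover Theorem 3.1 of \cite{Pil16}.
\end{remark}

\begin{example}
Taking $X^0=Y^0=0$ proves \eqref{eq:intro}. More generally, let $X,Y$ be independent nonsingular centered Gaussian vectors with arbitrary variances, and let $a_1,\dots,a_m$ be nonzero reals of any signs. Rescaling the coordinates and absorbing the signs into $X$ gives
\[
\E\exp\Big(it\sum_ja_j\frac{X_j}{Y_j}\Big)\ge\exp\Big(-|t|\sum_j|a_j|\sqrt{\frac{\mathrm{Var}\,X_j}{\mathrm{Var}\,Y_j}}\Big).
\]
The sum is Cauchy if and only if $\mathrm{corr}(X_j,X_k)=\mathrm{sgn}(a_ja_k)\,\mathrm{corr}(Y_j,Y_k)$ for all $j,k$.
\end{example}

\begin{example}
Parts (a) and (b) apply when $(X^0,Y^0)$ has any of Pillai's densities. Part (c) applies to those of the form
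\[
f(x,y)\propto\prod_{i=1}^nh_i(x^\top A_ix+y^\top A_iy),
\]
with $A_i$ positive definite and $h_i$ completely monotone, such as $(1+v)^{-\nu}$ with $\nu>0$ or $e^{-\sqrt v}$. Indeed, by Bernstein's theorem the conditional law of $X^0$ is then a mixture of centered Gaussian laws.
\end{example}

\begin{example}
Nonsingularity cannot be dropped from (b). Let $m=3$, $w_j=1/3$, $X^0=Y^0=0$ and $\Gamma=I$, and let all off-diagonal entries of $\Sigma$ be $-1/2$. Then $Y_1+Y_2+Y_3=0$, so $\sum_{j<k}1/(Y_jY_k)=0$. The conditional variance of $Z$ given $Y$ is therefore unchanged if $\Gamma$ is replaced by $\Sigma$. By \cite{PM16}, $Z\sim\Cau$, although $(X,Y)$ is not rotation invariant.
\end{example}

\begin{example}
Independence of $G$ and $H$ cannot be dropped from (c). Let $\xi,\eta$ be independent standard normal variables, $X=(\xi,\eta)$, $Y=(\eta,\xi)$ and $w_1=w_2=1/2$. Then $|Z|>1$ almost surely, so
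\[
\int_0^\infty e^{-t}\,\E\cos(tZ)\,dt=\E\frac1{1+Z^2}<\frac12.
\]
Hence $\E\cos(tZ)<e^{-t}$ for some $t>0$. This persists after adding a small isotropic Gaussian vector.
\end{example}

\section{Distance to Cauchy for Independent Gaussian Vectors}\label{sec:gauss}
In this section $X\sim\Nor(0,\Gamma)$ and $Y\sim\Nor(0,\Sigma)$ are independent, $\Gamma$ and $\Sigma$ are positive definite correlation matrices, and $C\sim\Cau$. With $g=(w_j/Y_j)_j$, put
\[
V=g^\top\Gamma g,\qquad V_0=g^\top\Sigma g,\qquad
d^2=\sum_{j<k}w_jw_k\frac{(\Gamma_{jk}-\Sigma_{jk})^2}{1-\Sigma_{jk}^2}.
\]
Pillai and Meng \cite[Theorem 2.2]{PM16} showed that $1/V_0\sim\chi^2_1$. This is the limiting Wald statistic of a monomial, up to a constant, and $1/V$ is the same statistic computed with the wrong correlations. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $\Sigma^{-1}\Gamma$. Since the diagonals agree, $\lambda_-\le1\le\lambda_+$.

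\begin{lemma}\label{lem:four}
For $t,\lambda>0$ and $\gamma=tg$,
\[
\E\big[q(\gamma)^2e^{-\lambda\gamma^\top\Sigma\gamma/2}\big]=\lambda^{-1}d^2t^2e^{-\sqrt\lambda\,t}.
\]
\end{lemma}

\begin{proof}
Replacing $t$ by $\sqrt\lambda\,t$ reduces the claim to $\lambda=1$. Let $\gamma_j=a_j/Y_j$ for general $a\in(0,\infty)^m$, and write $\langle f\rangle=\E[f(\gamma)e^{-\gamma^\top\Sigma\gamma/2}]$ for polynomials $f$. The operator $a_l\,\partial/\partial a_l$ acts inside the expectation as $\gamma_l\,\partial/\partial\gamma_l$. This is legitimate because all the resulting integrands are bounded.

By Lemma \ref{lem:orth}, $\langle\gamma^S\rangle=0$ for $S\ne\emptyset$. Differentiating this with $S=\{j,k\}$ gives
\begin{equation}\label{eq:lin}
\sum_n\Sigma_{ln}\langle\gamma_j\gamma_k\gamma_l\gamma_n\rangle=0\qquad(j\ne k,\ 1\le l\le m).
\end{equation}
If $j,k,l$ are distinct, the terms with $n\notin\{j,k,l\}$ vanish. Permuting $j,k,l$, we see that the vector of the three remaining moments is annihilated by a principal $3\times3$ block of $\Sigma$, so it is zero. Thus $\langle f\rangle=0$ for every quartic monomial $f$ with at least three distinct indices.

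Write $\rho=\Sigma_{jk}$. Taking $l=j$ and $l=k$ in \eqref{eq:lin} gives $\langle\gamma_j^3\gamma_k\rangle=\langle\gamma_j\gamma_k^3\rangle=-\rho\langle\gamma_j^2\gamma_k^2\rangle$. Differentiating $\langle1\rangle=e^{-\sum_la_l}$ in $a_j$ and $a_k$ now gives
\[
a_ja_ke^{-\sum_la_l}=\big\langle\gamma_j\gamma_k(\gamma_j+\rho\gamma_k)(\gamma_k+\rho\gamma_j)\big\rangle=(1-\rho^2)\langle\gamma_j^2\gamma_k^2\rangle.
\]
Set $a=tw$ and expand $q^2$.
\end{proof}

\begin{theorem}\label{thm:gauss}
The following hold in every dimension $m$.
\begin{enumerate}
\item[(a)] For $t>0$,
\[
\frac{d^2t^2}{2\lambda_+}e^{-\sqrt{\lambda_+}\,t}\le\E e^{itZ}-e^{-t}\le d^2\min(t^2,2).
\]
Moreover,
\[
\frac{2d^2}{27\lambda_+^2}\le\sup_x\big|\Prob(Z\le x)-\Prob(C\le x)\big|\le\frac{d^2}\pi\Big(1+\log\frac1{\lambda_-}\Big).
\]
\item[(b)] $\E[V\mid V_0]=V_0$. Hence $\E\Psi(V)\le\E\Psi(1/\chi_1^2)$ for every concave $\Psi:(0,\infty)\to[0,\infty)$.
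\item[(c)] $\Prob(|Z|>x)\le1.22\,\Prob(|C|>x)$ for all $x>0$. For $m=2$ the constant can be replaced by $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:exact}, $r(t):=\E e^{itZ}-e^{-t}=\E J(tg)$. Put $\lambda_s=1-s+s\lambda_-$, so that $\lambda_s\ge1-s$ and $\lambda_s\Sigma\le\Gamma_s\le\lambda_+\Sigma$. Lemma \ref{lem:four} gives the stated lower bound for $r(t)$, and also
\[
r(t)\le d^2t^2\int_0^1e^{-\sqrt{\lambda_s}\,t}\,ds\le d^2t^2\int_0^1e^{-\sqrt v\,t}\,dv\le d^2\min(t^2,2).
\]
Let $\delta$ be the supremum in (a). Both laws are symmetric, so by Fourier inversion the difference of the distribution functions is $\pi^{-1}\int_0^\infty r(t)\sin(tx)\,dt/t$. The first upper bound on $r$ yields
\[
\delta\le\frac{d^2}\pi\int_0^1\frac{ds}{\lambda_s}\le\frac{d^2}\pi\int_0^1\frac{ds}{\max(1-s,\lambda_-)}=\frac{d^2}\pi\Big(1+\log\frac1{\lambda_-}\Big).
\]
For $b>0$, the function $b^2/(b^2+z^2)=b\int_0^\infty e^{-bt}\cos(tz)\,dt$ has total variation $2$. Therefore
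\[
2\delta\ge b\int_0^\infty e^{-bt}r(t)\,dt\ge\frac{b\,d^2}{\lambda_+(b+\sqrt{\lambda_+})^3}.
\]
Take $b=\sqrt{\lambda_+}/2$.

(b) Lemma \ref{lem:orth} gives $\E[(V-V_0)e^{-t^2V_0/2}]=0$ for all $t>0$. The positive measures $\E[V;V_0\in\cdot\,]$ and $\E[V_0;V_0\in\cdot\,]$ thus have the same finite Laplace transform, so they are equal. The second assertion is the conditional Jensen inequality.

(c) Let $N$ be standard normal with density $\phi$, and put $h_0(u)=\Prob(|N|>u)$. Then
\[
\Prob(|Z|>x)=\E h_0(x/\sqrt V),\qquad\Prob(|C|>x)=\E h_0(x|N|).
\]
Since $h_0/\phi$ decreases, the equation $h_0(u)=u\phi(u)$ has one positive root $u_*$, and $u^2h_0(u)$ decreases beyond it. We have $u_*<1.2$, because $h_0(1.2)<0.231<1.2\,\phi(1.2)$. Define $h(u)=h_0(u)$ for $u\le u_*$ and $h(u)=u_*^2h_0(u_*)/u^2$ for $u>u_*$. Then $h\ge h_0$, and $h/h_0$ is nondecreasing.

The derivative of $v\mapsto h(x/\sqrt v)$ is $x^{-2}u^3\phi(u)$ evaluated at $u=\min(x/\sqrt v,u_*)$. As $u^3\phi(u)$ increases on $(0,\sqrt3)$, this function of $v$ is concave. Apply (b), and then Chebyshev's inequality for oppositely monotone functions under the measure $h_0(u)\,du$:
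\[
\frac{\Prob(|Z|>x)}{\Prob(|C|>x)}\le\frac{\int_0^\infty h(u)e^{-u^2/(2x^2)}du}{\int_0^\infty h_0(u)e^{-u^2/(2x^2)}du}\le\frac{\int_0^\infty h}{\int_0^\infty h_0}=1+(u_*^2-1)e^{-u_*^2/2}.
\]
The right side is at most $1+0.44e^{-0.72}<1.22$.

For $m=2$, write $Y_j=R\cos(\Theta+u_j)$, with $R^2\sim\chi_2^2$ independent of $\Theta$ and with constants $u_1,u_2$ distinct modulo $\pi$. In the notation of Lemma \ref{lem:circle}, $Q=\sum_{j,k}\Gamma_{jk}w_jw_ks_js_k$ satisfies $\E[Q\mid T]=1+T^2$. Taking $N$ independent of $(R,\Theta)$, we see that $Z$ has the law of $N\sqrt Q/R$. By Jensen's inequality,
\[
\Prob(|Z|\le x)=\E\frac{x}{\sqrt{x^2+Q}}\ge\E\frac{x}{\sqrt{x^2+1+T^2}}.
\]
Since $1+T^2$ has the law of $\sec^2\Theta$, the right side is $\Prob(|N/(R\cos\Theta)|\le x)=\Prob(|C|\le x)$.
\end{proof}

\section{Necessity of the Block Form}\label{sec:conv}
We finally allow the two Gaussian vectors to be dependent and singular. A converse to Pillai's theorem survives if the Cauchy law is required for all weights.

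\begin{theorem}\label{thm:conv}
Let $(X,Y)=(X^0,Y^0)+(G,H)$, where $(X^0,Y^0)$ is rotation invariant and $(G,H)$ is any centered Gaussian vector in $\R^{2m}$ independent of it. Assume $\Prob(Y_j=0)=0$ for all $j$. Then $Z\sim\Cau$ for every $w$ satisfying \eqref{eq:w} if and only if the covariance matrix of $(G,H)$ has the form \eqref{eq:F}.
\end{theorem}

\begin{proof}
Put $\Xi=H+iG$ and $b_{jk}=\E\,\Xi_j\Xi_k$. The form \eqref{eq:F} means that all $b_{jk}$ vanish. In that case $(X,Y)$ is rotation invariant, and Remark \ref{rem:recover} applies.

Conversely, suppose $Z\sim\Cau$ for all $w$. By continuity, $\E\exp(i\sum_ja_jZ_j)=\exp(-\sum_ja_j)$ for all $a\in[0,\infty)^m$. Since
\[
\zeta_j:=\frac{W_j}{\overline W_j}=\frac{1+iZ_j}{1-iZ_j}=-1+2\int_0^\infty e^{-v}e^{ivZ_j}\,dv,
\]
it follows that
\begin{equation}\label{eq:zeta}
\E\zeta_j=0,\qquad\E\zeta_j\zeta_k=0\quad(j\ne k).
\end{equation}

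We differentiate Gaussian densities with respect to their covariances, as in \cite{Pla54}, and use two facts about Wirtinger derivatives. First, as distributions on $\mathbb C$,
\begin{equation}\label{eq:delta}
\partial_z^2(z/\bar z)=\partial_z(1/\bar z)=\pi\delta_0.
\end{equation}
Second, if $f$ is smooth on a disc about $0$ and $f(e^{i\alpha}b)=e^{in\alpha}f(b)$, then for real $r>0$ in the disc,
\begin{equation}\label{eq:radial}
\frac{d}{dr}\big(r^nf(r)\big)=2r^n(\partial_bf)(r).
\end{equation}

Suppose $b_{jj}\ne0$. Keep $\E|\Xi_j|^2$ fixed and let $b=\E\,\Xi_j^2$ vary over $|b|<|b_{jj}|$. Then $\Xi_j$ has a density $n_b$, which depends smoothly on $b$ as a Schwartz function and satisfies $\partial_bn_b=\frac12\partial_z^2n_b$. Let $f(b)=\E\zeta_j$ and $W^0=Y^0+iX^0$. By \eqref{eq:delta},
\[
\partial_bf=\tfrac\pi2\,\E\,n_b(-W_j^0)>0.
\]
The invariance of $W^0$ gives $f(e^{i\alpha}b)=e^{i\alpha}f(b)$. By \eqref{eq:radial}, $rf(r)$ increases strictly from $0$. Let $b\to b_{jj}$ along a ray. The function $\zeta_j$ is bounded, and is continuous outside a null set of the limit law. We obtain $\E\zeta_j\ne0$, contrary to \eqref{eq:zeta}. So $b_{jj}=0$ for every $j$.

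Next suppose $b_{jk}\ne0$ with $j\ne k$. Let $b=\E\,\Xi_j\Xi_k$ vary over $|b|<|b_{jk}|$, keeping the other second moments of $(\Xi_j,\Xi_k)$ fixed. The real covariance matrix of this pair has scalar diagonal blocks, and its off-diagonal block has norm $(|\E\,\Xi_j\overline\Xi_k|+|b|)/2$. It is therefore nonsingular throughout the open disc. The joint density satisfies $\partial_bn_b=\partial_{z_j}\partial_{z_k}n_b$. For $f(b)=\E\zeta_j\zeta_k$ we obtain
\[
\partial_b^2f=\pi^2\,\E\,n_b(-W_j^0,-W_k^0)>0,\qquad f(e^{i\alpha}b)=e^{2i\alpha}f(b).
\]
Apply \eqref{eq:radial} to $\partial_bf$ with $n=1$, and then to $f$ with $n=2$. This shows that $r^2f(r)$ increases strictly from $0$. Letting $b\to b_{jk}$ along a ray again contradicts \eqref{eq:zeta}.
\end{proof}

\begin{remark}
We leave two questions open. One is the best constant in Theorem \ref{thm:gauss}(c) for $m\ge3$. The other is whether a single weight vector suffices in Theorem \ref{thm:conv} when $(G,H)$ is nonsingular and each $Z_j$ is standard Cauchy. Theorem \ref{thm:main}(b) shows that it does when $G$ and $H$ are independent.
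\end{remark}

\end{document}
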